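\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\Twc}{T_{\mathit{wc}}}
\newcommand{\Ta}{T_{\mathrm{att}}}
\newcommand{\Ea}{E_{\mathrm{att}}}
\newcommand{\HD}{\textsc{Hard-Deadline}}
\newcommand{\ED}{\textsc{Expected-Deadline}}
\newcommand{\SiS}{\textsc{SingleSpeed}}
\newcommand{\MuS}{\textsc{MultipleSpeeds}}

\title{When equal chunks are optimal for energy-aware checkpointing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to cut a divisible task into checkpointed chunks, and how fast to execute and re-execute them, so as to minimize the expected energy under a deadline. For cubic power, a linear failure probability and one re-execution per chunk, Aupy, Benoit, Melhem, Renaud-Goud and Robert proved that optimal chunks are identical in three variants of this problem, and conjectured it in the fourth (hard deadline, free re-execution speeds). We prove the conjecture. It follows from one theorem that covers all four variants, any fixed number of re-executions, and power and failure laws that satisfy a convexity condition in logarithmic coordinates. We deduce the optimal number of chunks. We then replace the linear failure probability by the exact Exponential law. With a soft deadline and unlimited re-executions, equal chunks and a single speed are optimal for any given number of chunks, even against adaptive policies. With a hard deadline, cubic power and one re-execution, optimal chunks remain identical if checkpoints are cheap relative to the mean time between failures. Two counterexamples show that the bound on checkpoint energy cannot be dropped, and that ordinary convexity of the power function is not enough.
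\end{abstract}

\section{Introduction}

A divisible task can be cut at arbitrary points. On a platform subject to transient failures, each resulting chunk ends with a checkpoint, at which errors are detected, and a faulty chunk is executed again. Short chunks lose little work but pay for many checkpoints. If the processor can change its speed, there is a second trade-off: a slow execution saves energy, but it takes longer and is more exposed to failures.

Aupy, Benoit, Melhem, Renaud-Goud and Robert~\cite{ABMRR} formalized the problem of minimizing the expected energy in this setting. Their deadline bounds either the expected time (soft deadline) or the worst-case time (hard deadline), and a re-execution either keeps the speed of the first execution or has a speed of its own. Power is cubic in the speed, the failure probability is linear in the execution time, and each chunk is re-executed at most once. For three of the four variants, they proved that all chunks of an optimal solution have the same size and the same speeds. For the hard deadline with free re-execution speeds, they left this statement as a conjecture.

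We first prove this conjecture, as a case of a more general theorem. Take any schedule, make its chunks equal, and replace its speeds by their geometric means, weighted by the chunk sizes. We show that this operation increases none of the expected energy, the expected time and the worst-case time, and that it strictly reduces the energy unless the chunks were already identical. The theorem allows any fixed number of re-executions, each with its own speed. It requires a convexity condition in logarithmic coordinates, which holds for every power function $s^\alpha+P_0$ with $\alpha>1$ and $P_0\ge 0$, and for failure rates that are powers of the speed. We also show that the conclusion can fail for a power function that is merely convex.

Next, we determine the number of chunks. Under the same conditions, it is obtained by rounding the solution of a small convex program. In the conjectured variant, with cheap checkpoints and a long task, the optimal period grows as the fourth root of the mean time between failures, instead of the usual square root.

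Finally, we remove the linear approximation of the failure probability and work with the Exponential law itself. For a soft deadline and unlimited re-executions, equal chunks at one speed are optimal for each number of chunks, even against adaptive policies. For a hard deadline, with cubic power and one re-execution, the conjectured structure holds as soon as a checkpoint costs at most $1\%$ of the time, and of the nominal energy, spent between two failures on average. It can fail without the bound on energy.

Section~\ref{sec.related} reviews earlier work, and Section~\ref{sec.framework} defines the problems. Section~\ref{sec.single} establishes the properties of one chunk that we need. The main theorem and its consequences are in Section~\ref{sec.several}. Section~\ref{sec.expo} deals with Exponential failures, and Section~\ref{sec.conclusion} lists open questions.

\section{Related work}
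\label{sec.related}

At a fixed speed, the first-order optimal checkpointing period is given by the square-root formula of Young~\cite{Young} and Daly~\cite{Daly}. Bougeret et al.~\cite{Bougeret} proved that equal chunks minimize the expected makespan under Exponential fail-stop failures. Theorem~\ref{th.soft} is a counterpart of their result for transient failures, with variable speeds and two criteria.

Melhem, Moss\'e and Elnozahy~\cite{MME} combined checkpoint placement with speed scaling for real-time tasks. Zhu, Melhem and Moss\'e~\cite{ZMM} proposed a failure rate that decreases exponentially with the speed. The closest work to ours is~\cite{ABMRR}, from which we take the model and the names of the variants. Its Theorems 1--3 are proved by comparing two chunks at a time, through polynomial inequalities specific to cubic power and a single re-execution. In the remaining variant, it shows that sizes are equal if the speeds are forced to be the same in all chunks, and it states the full result as Conjecture~1. We know of no later proof of this conjecture.

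Subsequent papers optimize the parameters of a periodic pattern. Time-optimal and energy-optimal periods are compared in~\cite{ABHRD}, and first-order periods for fail-stop and silent errors are derived in~\cite{BCRS}. Benoit et al.~\cite{BCLRS} show that a different re-execution speed can help when the set of speeds is finite. In contrast, we do not assume periodicity, and our speeds range over an interval.

Convexity in logarithmic coordinates is the standard tool of geometric programming~\cite{DPZ,BKVH}. It was applied to speed scaling of task graphs, without failures, in~\cite{ABDR}. Here the constraint that the chunk sizes add up to the workload is not convex in these coordinates. We get around this by averaging costs \emph{per unit of work}, with weights proportional to the chunk sizes.

\section{Framework}
\label{sec.framework}

The main notations are collected in Table~\ref{tab.notations}.

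\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
$W$, $D$ & workload and deadline\\
$T_C>0$, $E_C\ge 0$ & time and energy of a checkpoint\\
$n$ & number of chunks\\
$k\ge 1$ & maximum number of re-executions of a chunk\\
$q(s)$ & energy per unit of work at speed $s$\\
$p(w,s)$ & failure probability of a chunk of size $w$ at speed $s$\\
$s_*=W/D$ & nominal speed\\
\hline
\end{tabular}
\caption{Notations.}
\label{tab.notations}
\end{table}

\subsection{Model}

Speeds are chosen in an interval $I\subseteq(0,\infty)$ that is closed in $(0,\infty)$. An \emph{attempt} executes a chunk of size $w$ at speed $s$ and then takes a checkpoint. Its duration, energy and failure probability are
\[
\Ta(w,s)=T_C+\frac ws,\qquad \Ea(w,s)=E_C+w\,q(s),\qquad p(w,s)=p_0+w\,a(w,s),
\]
where $p_0\ge0$ is a constant. A chunk has up to $k+1$ attempts, at speeds $\bs=(s_0,\dots,s_k)$. Attempt $j$ takes place with probability $\pi_j=\prod_{l<j}p(w,s_l)$. The expected energy, expected time and worst-case time of the chunk, and the probability that all its attempts fail, are
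\begin{equation}
\label{eq.costs}
f_E=\sum_{j=0}^k\pi_j\Ea(w,s_j),\quad
f_T=\sum_{j=0}^k\pi_j\Ta(w,s_j),\quad
f_{\mathit{wc}}=\sum_{j=0}^k\Ta(w,s_j),\quad
f_R=\pi_{k+1}.
\end{equation}

The model of~\cite{ABMRR}, which we call the \emph{basic model}, is the case
\[
k=1,\qquad I=(0,\infty),\qquad q(s)=s^2,\qquad p(w,s)=\lambda\,(w/s+T_C),
\]
where $\lambda>0$ is the failure rate. When $k=1$, we write $(s,\sigma)$ for $(s_0,s_1)$.

A positive function $g$ of positive variables is \emph{geometrically convex}, or \emph{g-convex}, if $\log g(e^{\xi_1},\dots,e^{\xi_r})$ is convex in $(\xi_1,\dots,\xi_r)$. Monomials with a positive coefficient and real exponents are g-convex. Products and positive powers of g-convex functions are g-convex. By H\"older's inequality, so are their sums and integrals. Our two hypotheses are the following.
\begin{itemize}
\item[(H1)] The function $q$ is continuous, g-convex, and not constant on any interval of positive length. If $I$ is unbounded, then $q(s)\to\infty$ as $s\to\infty$.
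\item[(H2)] The function $a$ is continuous and g-convex on $(0,\infty)\times I$, and nondecreasing in $w$.
\end{itemize}
Both hold in the basic model. More generally, (H1) holds for a power function $s^\alpha+P_0$ with $\alpha>1$ and static power $P_0\ge0$, since then $q(s)=s^{\alpha-1}+P_0/s$. Hypothesis (H2) holds for a failure rate $\lambda s^{-d}$ during computation, for which $a=\lambda s^{-d-1}$. It also holds for $p=(\lambda \Ta)^\beta$ with $\beta\ge1$, the leading term of a Weibull law, for which $a=\beta\lambda^\beta s^{-1}\int_0^1(T_C+vw/s)^{\beta-1}\,dv$.

\subsection{Optimization problems}
\label{sec.problems}

A \emph{schedule} consists of a number of chunks $n\ge1$, sizes $w_i>0$ with $\sum_i w_i=W$, and speeds $\bs_i=(s_{i,0},\dots,s_{i,k})$. Summing the four quantities of Equation~\eqref{eq.costs} over the chunks gives its expected energy $\EE(E)$, its expected time $\EE(T)$, its worst-case time $\Twc$ and its residual risk $R$. The schedule is \emph{uniform} if $(w_i,\bs_i)$ does not depend on $i$.

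We minimize $\EE(E)$ subject to $\EE(T)\le D$ (\ED) or to $\Twc\le D$ (\HD). In the \SiS{} variant, all attempts of a given chunk have the same speed. In the \MuS{} variant, there is no such restriction.

In Theorem~\ref{th.main} and Proposition~\ref{prop.n}, any of the following \emph{side constraints} may be added: a second deadline, of the other type; an upper bound on $R$; and a common upper bound on the failure probabilities of the attempts. The last one can be used to enforce $p\le1$, which the linear formula does not guarantee.

\section{With a single chunk}
\label{sec.single}

We begin by showing that all the costs of a chunk have the same form.

\begin{lemma}
\label{lem.form}
Assume \emph{(H1)} and \emph{(H2)}. Each of the functions $f_E$, $f_T$, $f_{\mathit{wc}}$, $f_R$ and $p(w,s_j)$ is a finite sum
\begin{equation}
\label{eq.form}
f(w,\bs)=f_0+w\sum_m G_m(w,\bs),
\end{equation}
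where $f_0\ge0$ is a constant and each $G_m$ is g-convex and nondecreasing in $w$. For $f_E$, the functions $G_m$ include
\[
G^{(j)}(w,\bs)=w^j\,q(s_j)\prod_{l<j}a(w,s_l),\qquad 0\le j\le k .
\]
\end{lemma}

\begin{proof}
Each function is a sum of products of factors $\kappa+wg$, where $\kappa\ge0$ is a constant and $g$ is one of $1/s_j$, $q(s_j)$ and $a(w,s_j)$. Expand the products. Apart from constants, each nonzero term is a positive multiple of $w\cdot w^{r-1}g_1\cdots g_r$ with $r\ge1$. The function $w^{r-1}g_1\cdots g_r$ is g-convex and nondecreasing in $w$. The term $wG^{(j)}$ arises from $\pi_j\Ea(w,s_j)$ by choosing $wg$ in every factor.
\end{proof}

The next lemma will bound the energy of a chunk whose execution and re-execution last $x$ and $y$, when power is cubic.

\begin{lemma}
\label{lem.holder}
For all $x,y,p>0$, we have $(x+y)^2\,(x^{-2}+p\,y^{-2})\ge(1+p^{1/3})^3$.
\end{lemma}

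\begin{proof}
Apply H\"older's inequality, with exponents $3/2$ and $3$, to
$1+p^{1/3}=x^{2/3}(x^{-2})^{1/3}+y^{2/3}(p\,y^{-2})^{1/3}$.
\end{proof}

\section{Several chunks}
\label{sec.several}

\subsection{Sizes and speeds}

\begin{theorem}
\label{th.main}
Assume \emph{(H1)} and \emph{(H2)}, and let $k\ge1$. Given a schedule $S$ with $n$ chunks, let $\bar S$ be the uniform schedule with $n$ chunks defined by
\[
\bar w=\frac Wn,\qquad \bar s_j=\prod_{i=1}^n s_{i,j}^{\,w_i/W}\quad(0\le j\le k).
\]
Then $\EE(E)$, $\EE(T)$, $\Twc$, $R$ and the largest failure probability of an attempt are no greater in $\bar S$ than in $S$. If $S$ is not uniform, then $\EE(E)$ is strictly smaller in $\bar S$.

Consequently, every optimal schedule is uniform, in all four variants and with any side constraints.
\end{theorem}

\begin{proof}
Let $\theta_i=w_i/W$. These weights are positive and sum to $1$, so $\bar s_j\in I$. Let $\tilde w=\prod_i w_i^{\theta_i}$. The weighted inequality of arithmetic and geometric means gives
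\[
\frac1{\tilde w}=\prod_i\Big(\frac1{w_i}\Big)^{\theta_i}\le\sum_i\frac{\theta_i}{w_i}=\frac nW .
\]
Hence $\tilde w\ge\bar w$, with equality only if all sizes are equal.

Let $G$ be g-convex and nondecreasing in $w$. Using in turn the inequality of the means, g-convexity and monotonicity, we get
\begin{equation}
\label{eq.chain}
\sum_i\theta_i\,G(w_i,\bs_i)\ \ge\ \prod_i G(w_i,\bs_i)^{\theta_i}\ \ge\ G(\tilde w,\bar\bs)\ \ge\ G(\bar w,\bar\bs).
\end{equation}
For each function $f$ of Lemma~\ref{lem.form}, it follows that
\[
\sum_i f(w_i,\bs_i)=nf_0+W\sum_m\sum_i\theta_i\,G_m(w_i,\bs_i)\ \ge\ nf_0+W\sum_m G_m(\bar w,\bar\bs)=n\,f(\bar w,\bar\bs).
\]
This proves the claim for $\EE(E)$, $\EE(T)$, $\Twc$ and $R$. For $f=p(w,s_j)$, it gives $p(\bar w,\bar s_j)\le\max_i p(w_i,s_{i,j})$.

Suppose now that $S$ and $\bar S$ have the same expected energy. Then~\eqref{eq.chain} is a chain of equalities for every $G^{(j)}$. Since $G^{(1)}$ is strictly increasing in $w$, we have $\tilde w=\bar w$, so all sizes are equal. If $S$ is not uniform, let $j$ be the smallest index such that the speeds $s_{i,j}$ are not all equal. All factors of $G^{(j)}$ other than $q(s_j)$ take the same value in every chunk of $S$ and of $\bar S$. Therefore
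\[
\sum_i\theta_i\,q(s_{i,j})=q(\bar s_j).
\]
Thus the convex function $\xi\mapsto q(e^\xi)$ is affine on some interval of positive length. By (H1) it is not constant there, so its logarithm is strictly concave there. This contradicts g-convexity, and $S$ must be uniform.

Finally, if $S$ satisfies the \SiS{} restriction, then so does $\bar S$. Hence $\bar S$ is feasible whenever $S$ is, which gives the last statement.
\end{proof}

In the basic model, three of the four variants are Theorems 1--3 of~\cite{ABMRR}. The fourth is their Conjecture~1.

\begin{corollary}
\label{cor.conj}
In the basic model with \MuS{} and \HD, every optimal schedule has a tight deadline and consists of $n$ chunks of size $W/n$, all executed at one speed $s$ and re-executed at speed
\[
\sigma=\frac{Ws}{(D-2nT_C)\,s-W}.
\]
\end{corollary}

\begin{proof}
The schedule is uniform by Theorem~\ref{th.main}. If the deadline were not tight, lowering $\sigma$ would save energy. Hence $W/s+W/\sigma+2nT_C=D$.
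\end{proof}

The failure rate $\lambda e^{-ds}$ of~\cite{ZMM}, with $d>0$, gives $a(s)=\lambda e^{-ds}/s$, which is not g-convex. With one re-execution, a different mean handles this case.

\begin{proposition}
\label{prop.zhu}
Consider the \MuS{} variant with $k=1$. Assume that $q$ is convex and satisfies \emph{(H1)}, and that $a=a(s)>0$ with $\log a$ convex in $s$. Then for every schedule, there is a uniform schedule with the same number of chunks and no greater $\EE(E)$, $\EE(T)$ and $\Twc$.
\end{proposition}

\begin{proof}
Expand $f_E$, $f_T$ and $f_{\mathit{wc}}$ as in~\eqref{eq.form}. Up to constant factors, the functions $G_m$ are
\[
q(s),\quad 1/s,\quad q(\sigma),\quad 1/\sigma,\quad a(s),\quad w\,a(s)\,q(\sigma),\quad w\,a(s)/\sigma .
\]
Each is convex in $(\log w,s,\log\sigma)$ and nondecreasing in $w$. Take $\bar s=\sum_i\theta_is_i$ and $\bar\sigma=\prod_i\sigma_i^{\theta_i}$. Jensen's inequality gives $\sum_i\theta_iG_m(w_i,s_i,\sigma_i)\ge G_m(\tilde w,\bar s,\bar\sigma)\ge G_m(\bar w,\bar s,\bar\sigma)$. We sum over $m$ as in Theorem~\ref{th.main}.
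\end{proof}

\subsection{Number of chunks}

The costs of a uniform schedule are of the form $n\,f(W/n,\bs)$, which makes sense for every real $n\ge1$. We call the resulting optimization problem the \emph{relaxation}.

\begin{proposition}
\label{prop.n}
Assume \emph{(H1)} and \emph{(H2)}, and consider a feasible instance of any problem of Section~\ref{sec.problems}. The relaxation is a convex program in the $k+2$ variables $n,\log s_0,\dots,\log s_k$, and it attains its minimum. If it does so at $n=n^\star$, then there is an optimal schedule with $\lfloor n^\star\rfloor$ or $\lceil n^\star\rceil$ chunks.
\end{proposition}

\begin{proof}
If $G$ is g-convex and nondecreasing in $w$, it is convex in $(\log w,\log\bs)$ and nondecreasing in $\log w$. As $\log(W/n)$ is convex in $n$, the function $G(W/n,\bs)$ is convex in $(n,\log\bs)$. This applies to $p$ itself, and to each $G_m$ in
\[
n\,f(W/n,\bs)=nf_0+W\sum_mG_m(W/n,\bs).
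\]
The \SiS{} restriction is linear in $\log\bs$. So the program is convex.

The feasible points whose energy is at most a given value form a compact set. Indeed, $1\le n\le D/T_C$. If $s_0,\dots,s_{j-1}$ are confined to a compact subset of $I$, then $\pi_j$ is bounded away from $0$. The deadline then bounds $s_j$ away from $0$, and either $I$ or the energy bounds it from above. We conclude by induction on $j$ and continuity.

Thus the minimum is attained, both overall and for each feasible value of $n$. The feasible values of $n$ form an interval, on which the minimum energy is a convex function of $n$. It is nonincreasing before $n^\star$ and nondecreasing after, so $\lfloor n^\star\rfloor$ or $\lceil n^\star\rceil$ is a best feasible integer. By Theorem~\ref{th.main}, a best uniform schedule is optimal.
\end{proof}

In the variant of Corollary~\ref{cor.conj}, we can give the optimum explicitly to first order. Note that $Ws_*^2$ is the minimum energy without failures or checkpoints.

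\begin{theorem}
\label{th.fourth}
Consider the basic model with \MuS{} and \HD. Let
\[
C=4T_C+\frac{E_C}{s_*^3},\qquad \varepsilon=(\lambda C)^{1/4},\qquad \ell^\star=C^{3/4}\lambda^{-1/4}.
\]
Along any sequence of instances with $\varepsilon\to0$ and $D/\ell^\star\to\infty$, optimal schedules satisfy
\[
\frac Dn=(1+o(1))\,\ell^\star,\qquad \EE(E)=Ws_*^2\,\big(1+(4+o(1))\,\varepsilon\big).
\]
\end{theorem}

\begin{proof}
By Corollary~\ref{cor.conj}, we only need to consider uniform schedules with a tight deadline. Let $\ell=D/n$, so that $w=s_*\ell$. Let $x=w/s$ and $y=w/\sigma$. Then $x+y=\ell-2T_C$, $p=\lambda(x+T_C)$, and
\[
r:=\frac{\EE(E)}{Ws_*^2}=\ell^2\Big(\frac1{x^2}+\frac p{y^2}\Big)+\frac{(1+p)E_C}{s_*^3\,\ell}.
\]
We use the identities $C/\ell^\star=\varepsilon$ and $\lambda\ell^\star=\varepsilon^3$.

For the upper bound, take $n=\lceil D/\ell^\star\rceil$ and $y=\varepsilon x$. Then $C/\ell=(1+o(1))\varepsilon$ and $p\le\lambda\ell\le\varepsilon^3$. Hence
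\[
r\le\frac{(1+\varepsilon)^3}{(1-2T_C/\ell)^2}+\frac{(1+\varepsilon^3)E_C}{s_*^3\,\ell}
=1+3\varepsilon+\frac C\ell+O(\varepsilon^2)=1+(4+o(1))\varepsilon .
\]

Now take an optimal schedule, and let $z=\ell/\ell^\star$. Since $1\le\ell^2/x^2\le r\to1$, we have $x/\ell\to1$, and so $p\ge(1-o(1))z\varepsilon^3$. By Lemma~\ref{lem.holder},
\[
r\ge\frac{(1+p^{1/3})^3}{(1-2T_C/\ell)^2}+\frac{E_C}{s_*^3\,\ell}
\ge1+3p^{1/3}+\frac C\ell\ge1+(1-o(1))\,\varepsilon\Big(3z^{1/3}+\frac1z\Big).
\]
The function $3z^{1/3}+1/z$ is strictly decreasing on $(0,1]$, strictly increasing on $[1,\infty)$, and equal to $4$ at $z=1$. Comparing with the upper bound gives $z\to1$ and the value of $r$.
\end{proof}

\subsection{Convex power functions}

Hypothesis (H1) cannot be replaced by convexity of the power function $s\,q(s)$. Take $I=[1,2]$ and the power function $7s-6$. It interpolates the cubic law between speeds $1$ and $2$, as happens when a processor emulates intermediate speeds by alternating between these two.

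\begin{proposition}
\label{prop.convex}
Let $k=1$, $I=[1,2]$, $q(s)=7-6/s$ and $p=\lambda(w/s+T_C)$, with $W=3$, $D=13/2$, $T_C=1/4$, $E_C=0$ and $\lambda=1/10$. With \MuS{} and \HD, no schedule with chunks of equal size is optimal.
\end{proposition}

\begin{proof}
Use one chunk of size $2$ with $s=\sigma=1$, and one of size $1$ with $s=1$ and $\sigma=2$. The worst-case time is $4+\frac32+1=D$. The expected energy is $3+\frac1{10}\big(\frac94\cdot2+\frac54\cdot4\big)=3.95$.

Consider now a feasible schedule with $n$ chunks of size $w=3/n$ and arbitrary speeds. Let $x_i=w/s_i\le w$, $y_i=w/\sigma_i$, and $\delta=\sum_i(w-x_i)\ge0$. The first executions consume $\sum_i(7w-6x_i)=3+6\delta$. Re-executing chunk $i$ consumes $b_i=7w-6y_i\le4w\le12$. The deadline gives $\sum_iy_i\le\frac72-\frac n2+\delta$, hence $\sum_ib_i\ge3n-6\delta$. Therefore
\[
\sum_i\Big(x_i+\frac14\Big)b_i\ \ge\ \Big(w+\frac14\Big)(3n-6\delta)-12\delta\ \ge\ 9+\frac{3n}4-32\delta .
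\]
The expected energy is at least $3+6\delta+0.975-3.2\delta\ge3.975$.
\end{proof}

The first schedule in this proof uses only speeds $1$ and $2$. So the conclusion also holds for cubic power with the discrete set of speeds $\{1,2\}$.

\section{Exponential failures}
\label{sec.expo}

The linear failure probability is the first-order term of the Exponential law $1-e^{-\lambda t}$. This law does not satisfy (H2), and we treat it by separate arguments.

\subsection{Expected deadline}

As in~\cite[Section~4]{ABMRR}, we now put no limit on the number of re-executions. Given the past, an attempt of size $w$ at speed $s$ succeeds with probability $\exp(-\lambda T_C-w\,a(s))$. We replace (H2) by the following hypothesis.
\begin{itemize}
\item[(H3)] The function $\xi\mapsto\sqrt{a(e^\xi)}$ is convex.
\end{itemize}
It holds for the failure rates $\lambda$ and $\lambda s^{-d}$. It also holds for the rate $\lambda e^{-ds}$ of~\cite{ZMM}: in that case $b(\xi)=\sqrt{a(e^\xi)}$ is proportional to $\exp(-(de^\xi+\xi)/2)$, and $b''/b=(d^2e^{2\xi}+1)/4$.

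We compare uniform schedules with a larger class of strategies. Before each attempt, a \emph{policy} chooses a speed in $I$ and a positive size, at most the remaining work. The choice may be random and may depend on the whole history. In particular, a failed chunk may be resized. The remaining work decreases only when an attempt succeeds, and the policy stops when no work remains.

\begin{theorem}
\label{th.soft}
Assume \emph{(H1)} and \emph{(H3)}. Consider a policy with finite expected time and energy, and let $N$ be its number of successful attempts. There are speeds $s^{(n)}\in I$ such that the following strategy has no greater expected time and no greater expected energy: draw $n$ once, with the distribution of $N$, use $n$ chunks of size $W/n$, and run every attempt at speed $s^{(n)}$.

In particular, any policy with a fixed number $n$ of chunks is matched or beaten, on both criteria, by $n$ equal chunks and a single speed.
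\end{theorem}

\begin{proof}
Each attempt lasts at least $T_C$, so the policy terminates almost surely. Define
\[
\widehat E(w,s)=e^{\lambda T_C+wa(s)}\Ea(w,s),\qquad \widehat T(w,s)=e^{\lambda T_C+wa(s)}\Ta(w,s).
\]
These are the expected costs of repeating a chunk at speed $s$ until it succeeds. Charge $\widehat E(w,s)$ to an attempt if it succeeds, and nothing if it fails. Given the past and the choice of $(w,s)$, the expected charge is exactly $\Ea(w,s)$. All terms are nonnegative, so we may sum over the attempts. Doing the same for time, we obtain
\begin{equation}
\label{eq.charge}
\EE(E)=\EE\Big[\sum_{i=1}^N\widehat E(w_i,s_i)\Big],\qquad
\EE(T)=\EE\Big[\sum_{i=1}^N\widehat T(w_i,s_i)\Big],
\end{equation}
where $(w_i,s_i)$ ranges over the successful attempts. In particular, $\sum_iw_i=W$.

Fix an outcome. Let $\theta_i=w_i/W$, $\bar w=W/N$, $\bar s=\prod_is_i^{\theta_i}$, $a_i=a(s_i)$ and $\bar a=a(\bar s)$. By (H3), $\bar a\le(\sum_i\theta_i\sqrt{a_i})^2$. By the Cauchy--Schwarz inequality, this square is at most $\sum_i\theta_ia_i$, and also at most $(\sum_i\theta_iw_ia_i)(\sum_i\theta_i/w_i)$. Hence
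\[
\bar w\bar a\le\frac1N\sum_iw_ia_i\qquad\text{and}\qquad\bar w\bar a\le\sum_i\theta_iw_ia_i .
\]
With the inequality of the means, these two bounds give respectively
\[
\sum_ie^{w_ia_i}\ge Ne^{\bar w\bar a}\qquad\text{and}\qquad
\sum_iw_i\,g(s_i)\,e^{w_ia_i}\ge W\prod_i\big(g(s_i)e^{w_ia_i}\big)^{\theta_i}\ge W g(\bar s)\,e^{\bar w\bar a}
\]
for every g-convex function $g$. Taking $g=q$ and $g(s)=1/s$, we see that the two sums in~\eqref{eq.charge} are at least $N\widehat E(W/N,\bar s)$ and $N\widehat T(W/N,\bar s)$.

It remains to make $\bar s$ a function of $N$. The bounds just proved show that $1/\bar s$ and $q(\bar s)$ are integrable. If $I$ is unbounded, the convex function $q(e^\xi)$ tends to infinity, so it grows at least linearly in $\xi$. In all cases, $\log\bar s$ is therefore integrable. For each $n$ of positive probability, let $\log s^{(n)}=\EE[\log\bar s\mid N=n]$. By (H3), $a(e^\xi)$ is convex. So $\widehat E(W/n,e^\xi)$ and $\widehat T(W/n,e^\xi)$ are products of log-convex functions of $\xi$, and are convex. Jensen's inequality, conditionally on $N=n$, completes the proof.
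\end{proof}

\subsection{Hard deadline}

A hard deadline requires a bound on the number of attempts. We return to the setting of Corollary~\ref{cor.conj}, namely $k=1$, $I=(0,\infty)$, $q(s)=s^2$, \MuS{} and \HD. The only change is the failure probability, which becomes
\begin{equation}
\label{eq.expo}
p=1-e^{-\lambda(w/s+T_C)}.
\end{equation}
The mean time between failures is $1/\lambda$, and the energy spent during that time at the nominal speed is $s_*^3/\lambda$. The next theorem puts no bound on $\lambda D$.

\begin{theorem}
\label{th.hard}
In this setting, assume that $D>2T_C$ and
\[
T_C\le\frac1{100\,\lambda},\qquad E_C\le\frac{s_*^3}{100\,\lambda}.
\]
Then an optimal schedule exists, and every optimal schedule is uniform and has a tight deadline.
\end{theorem}

\begin{proof}
Multiplying all sizes, durations and energies by $\lambda$ leaves the speeds unchanged, so we may assume that $\lambda=1$. We describe a chunk by its size $w$ and by the durations $x=w/s$ and $y=w/\sigma$. With $p=p(x)=1-e^{-x-T_C}$, its expected energy is
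\[
\frac{w^3}{x^2}+E_C+p(x)\Big(\frac{w^3}{y^2}+E_C\Big),
\]
and its worst-case time is $x+y+2T_C$.

\paragraph{Existence and optimality conditions.}
The instance is feasible, and $n\le D/(2T_C)$. Take a minimizing sequence in which $n$ is constant and all $(w_i,x_i,y_i)$ converge. The energy is bounded and $p(x)\ge p(0)>0$. So if $w_i$ has a positive limit, then so do $x_i$ and $y_i$. Deleting the other chunks from the limit yields an optimal schedule.

Fix any optimal schedule. Its deadline is tight, because increasing a duration $y_i$ saves energy. The workload and deadline constraints have linearly independent gradients, so Lagrange multipliers exist. Differentiating in $w$, $y$ and $x$, and using $p'=1-p$, we find constants $\rho$ and $\mu$ such that every chunk satisfies
\begin{align}
s^2+p\sigma^2&=\rho,\qquad p\sigma^3=\mu,\label{eq.k1}\\
2s^3&=2\mu+(1-p)(xs\sigma^2+E_C).\label{eq.k2}
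\end{align}
Let
\[
u=p\sigma^2=p^{1/3}\mu^{2/3},\qquad \eta=\frac{x(1-p)}p\le\frac x{e^x-1}\le1 .
\]
Equation~\eqref{eq.k2} gives $\mu\le s^3$. Hence $u\le s^2$ and $\rho\le2s^2$ in every chunk. Some chunk has $s\ge s_*$, so $\rho\ge s_*^2$. Every chunk therefore satisfies
\begin{equation}
\label{eq.ec}
E_C\le\frac{\rho^{3/2}}{100}\le0.015\,s\rho\le0.03\,s^3 .
\end{equation}

\paragraph{Every chunk has $x\le1$.}
Suppose that some chunk has $x>1$. Then $p>0.63$ and $\eta\le1/(e-1)<0.6$. Let $z=u/s^2$. Dividing~\eqref{eq.k2} by $s^3$ gives
\[
2=2z^{3/2}p^{-1/2}+\eta z+(1-p)E_C/s^3 .
\]
If $z\le2/3$, the right-hand side is at most $1.4+0.4+0.03<2$. So $z>2/3$, that is, $u>0.4\rho$.

Replace this chunk by $m=\lceil4x\rceil$ chunks of size $w/m$, executed at speed $s/0.92$ and re-executed at speed $\sigma$. The first executions save a time $0.08x$. The additional checkpoints take $2(m-1)T_C\le8xT_C\le0.08x$, so the deadline is still met. The new failure probability is $\hat p\le x/m+T_C\le0.26\le0.42\,p$. The expected energy of computation was $w(s^2+u)=w\rho$, and it becomes
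\[
w\Big(\frac{s^2}{0.92^2}+\hat p\,\sigma^2\Big)\le w\,(1.19\,s^2+0.42\,u)=w\,(1.19\,\rho-0.77\,u)\le0.882\,w\rho .
\]
By~\eqref{eq.ec} and $w=xs$, the expected energy of checkpoints increases by
\[
m(1+\hat p)E_C-(1+p)E_C\le(m-1)(1+\hat p)E_C\le5.04\,xE_C\le0.076\,w\rho .
\]
Since $0.882+0.076<1$, the total energy decreases. This contradicts optimality.

\paragraph{All chunks have the same $x$.}
Let $X\le1$ be the largest $x_i$. In a chunk with $x=X$, we have $\sigma>s/2$. Otherwise the right-hand side of~\eqref{eq.k2} would be at most $(\frac14+\frac14+0.03)s^3$. Together with~\eqref{eq.ec}, this shows that such a chunk satisfies
\begin{equation}
\label{eq.two}
u\le s^2\qquad\text{and}\qquad s\sigma^2>6E_C .
\end{equation}
Keep $\rho$ and $\mu$ fixed, and use~\eqref{eq.k1} to define functions of $x\in(0,X]$:
\[
\sigma=(\mu/p)^{1/3},\qquad u=p^{1/3}\mu^{2/3},\qquad s=\sqrt{\rho-u}.
\]
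The function $u$ is increasing, while $s$ and $\sigma$ are decreasing. So~\eqref{eq.two} holds on all of $(0,X]$. By~\eqref{eq.k2}, every $x_i$ is a zero of
\[
\Phi(x)=2s^3-2\mu-(1-p)(xs\sigma^2+E_C).
\]
We have $s'=-(1-p)\sigma^2/(6s)$ and $\sigma'=-(1-p)\sigma/(3p)$. Therefore
\[
\Phi'(x)=(1-p)\Big[E_C-s\sigma^2\Big(2-x-\frac{2\eta}3-\frac{\eta u}{6s^2}\Big)\Big]
\le(1-p)\Big[E_C-\frac{s\sigma^2}6\Big]<0,
\]
where we used $x\le1$, $\eta\le1$ and~\eqref{eq.two}. Hence $\Phi$ has only one zero in $(0,X]$, and all $x_i$ are equal. By~\eqref{eq.k1}, all chunks have the same $\sigma$ and the same $s$, and thus the same size $w=xs$.
\end{proof}

We have not optimized the constant $100$. Some bound on $E_C$ is needed, however, in contrast with Corollary~\ref{cor.conj}.

\begin{proposition}
\label{prop.expo}
With the failure probability~\eqref{eq.expo}, $\lambda=1$ and $T_C=1/100$, there exist $E_C>0$ and a feasible instance with $W=D$ in which no uniform schedule is optimal.
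\end{proposition}

\begin{proof}
For $x,y>0$, let $p=p(x)$ be as above, and let
\[
\ell=x+y+2T_C,\qquad A=\ell^2\Big(\frac1{x^2}+\frac p{y^2}\Big),\qquad B=\frac{1+p}\ell .
\]
When $W=D$, a uniform schedule with durations $x,y$ and a tight deadline has chunks of size $\ell$, and its expected energy is $W(A+E_CB)$. Define $E_C=\sup_{x,y>0}(8-A)/B$. This supremum is positive, because $A<7$ at $x=y=1/2$.

It is also finite and attained. Indeed, if $A<8$, then $x>\ell/3$ and $y>\ell\sqrt{p(0)}/3$, so $x$ and $y$ are bounded away from $0$. Moreover, $A\ge(1+p^{1/3})^3\ge8p$ by Lemma~\ref{lem.holder}. Hence $(8-A)/B\le8\ell e^{-\ell/3}$, which tends to $0$ as $\ell\to\infty$.

With this value of $E_C$, every uniform schedule with a tight deadline has expected energy at least $8W$. So does every other feasible uniform schedule, since increasing $y$ saves energy.

Now fix a maximizer $(x,y)$, so that $A<8$ and $E_CB=8-A$. Let $W=D=2m\ell$ for an integer $m$, and let $0<\delta<1$. Use $m$ chunks of size $(1+\delta)\ell$ with durations $x$ and $y$, and one chunk of size $(1-\delta)m\ell$ with both durations equal to $m\ell/2-T_C$. This schedule meets the deadline. As $m\to\infty$, its expected energy divided by $m\ell$ tends to
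\[
A(1+\delta)^3+(8-A)+8(1-\delta)^3=16-3(8-A)\delta+O(\delta^2).
\]
For small $\delta$ and large $m$, its expected energy is less than $16m\ell=8W$.
\end{proof}

\section{Conclusion}
\label{sec.conclusion}

We have proved the conjecture of~\cite{ABMRR}, so optimal schedules are uniform in all four variants of the basic model. The same holds for any fixed number of re-executions under (H1) and (H2), and the number of chunks then comes from a convex program. With Exponential failures, equal chunks remain optimal for a soft deadline under (H1) and (H3). For a hard deadline with cubic power and one re-execution, they remain optimal when checkpoints are cheap.

Several questions are left open. Theorem~\ref{th.hard} and Proposition~\ref{prop.zhu} are proved for one re-execution only, and we do not know whether they extend to every $k$. The best constants in Theorem~\ref{th.hard} are unknown. Finally, Proposition~\ref{prop.convex} shows that discrete speeds can require unequal chunks, and the complexity of computing an optimal schedule in that case remains to be determined.

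\begin{thebibliography}{99}

\bibitem{ABDR} G.~Aupy, A.~Benoit, F.~Dufoss\'e, and Y.~Robert. Reclaiming the energy of a schedule: models and algorithms. arXiv:1204.0939, 2012.

\bibitem{ABHRD} G.~Aupy, A.~Benoit, T.~H\'erault, Y.~Robert, and J.~Dongarra. Optimal checkpointing period: time vs.\ energy. In \emph{PMBS}, 2013. arXiv:1310.8456.

\bibitem{ABMRR} G.~Aupy, A.~Benoit, R.~Melhem, P.~Renaud-Goud, and Y.~Robert. Energy-aware checkpointing of divisible tasks with soft or hard deadlines. arXiv:1302.3720, 2013.

\bibitem{BCLRS} A.~Benoit, A.~Cavelan, V.~Le~F\`evre, Y.~Robert, and H.~Sun. A different re-execution speed can help. Research Report 8888, Inria, 2016.

\bibitem{BCRS} A.~Benoit, A.~Cavelan, Y.~Robert, and H.~Sun. Assessing general-purpose algorithms to cope with fail-stop and silent errors. \emph{ACM Transactions on Parallel Computing}, 2016. doi:10.1145/2897189.

\bibitem{Bougeret} M.~Bougeret, H.~Casanova, M.~Rabie, Y.~Robert, and F.~Vivien. Checkpointing strategies for parallel jobs. In \emph{SC}, 2011.

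\bibitem{BKVH} S.~Boyd, S.-J.~Kim, L.~Vandenberghe, and A.~Hassibi. A tutorial on geometric programming. \emph{Optimization and Engineering}, 8(1):67--127, 2007.

\bibitem{Daly} J.~T.~Daly. A higher order estimate of the optimum checkpoint interval for restart dumps. \emph{Future Generation Computer Systems}, 22(3):303--312, 2006.

\bibitem{DPZ} R.~J.~Duffin, E.~L.~Peterson, and C.~Zener. \emph{Geometric Programming: Theory and Application}. Wiley, 1967.

\bibitem{MME} R.~Melhem, D.~Moss\'e, and E.~Elnozahy. The interplay of power management and fault recovery in real-time systems. \emph{IEEE Transactions on Computers}, 53(2):217--231, 2004.

\bibitem{Young} J.~W.~Young. A first order approximation to the optimum checkpoint interval. \emph{Communications of the ACM}, 17(9):530--531, 1974.

\bibitem{ZMM} D.~Zhu, R.~Melhem, and D.~Moss\'e. The effects of energy management on reliability in real-time embedded systems. In \emph{ICCAD}, 2004.

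\end{thebibliography}

\end{document}
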